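# The parallel depth of backward stable rational Arnoldi algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The shifted linear systems of the rational Arnoldi algorithm can be solved simultaneously, but their solutions form a Cauchy-like basis that may be exponentially ill-conditioned. We ask how many rounds of simultaneous solves, each with backward error $\varepsilon$, are needed to compute a rational Krylov space of order $m$ backward stably. Our main result is that for Hermitian matrices $O(L\log L)$ rounds on $O(mL)$ processes suffice, where $L=\log(1/\varepsilon)$. The backward error is Hermitian and of size $\mathrm{poly}(m,L)\,\varepsilon$, and the poles are arbitrary as long as they keep this distance from the spectrum. The algorithm uses auxiliary shifts near the spectrum and exact arithmetic on small projected matrices. It is built on a second algorithm, which runs entirely in floating-point arithmetic, uses only the prescribed poles, and is backward stable for general matrices with numerically nonsingular shifted systems. There the condition number of the Cauchy-like basis of the perturbed matrix affects only the number of rounds, and only logarithmically. For deterministic algorithms and small $\varepsilon$, worst-case lower bounds show that this logarithmic dependence is optimal, that the Hermitian result needs auxiliary shifts, and that it fails for non-Hermitian matrices.

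**Key words.** rational Krylov, parallelization, backward stability, Lanczos process, lower bounds

## 1. Introduction

Rational Krylov spaces are used for eigenvalue problems, model reduction, matrix functions, and matrix equations. For $A\in\mathbb C^{N,N}$, $b\in\mathbb C^N$, and poles $\xi_1,\dots,\xi_m\in\mathbb C\cup\{\infty\}$ outside the spectrum $\Lambda(A)$, the space of order $m$ is

$$\mathcal Q_{m+1}(A,b,q_m)=\{f(A)b: f\in\mathcal P_m/q_m\},\qquad q_m(z)=\prod_{\xi_j\ne\infty}(z-\xi_j),$$

where $\mathcal P_m$ denotes the polynomials of degree at most $m$. Ruhe's rational Arnoldi algorithm [11] finds an orthonormal basis with $m$ shifted linear solves, each of which waits for the previous one. For distinct finite poles, partial fractions remove the waiting, because the space is spanned by $b$ and the columns of

$$\big[\,(A-\xi_1I)^{-1}b\ \ \cdots\ \ (A-\xi_mI)^{-1}b\,\big].\tag{1.1}$$

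However, the condition number of (1.1) can grow exponentially with $m$, and orthogonalization then magnifies the errors of the solves.

Parallel variants and their instabilities were studied by Skoogh [15] and Güttel [5, Section 6.5]. The closest work to ours is that of Berljafa and Güttel [2], who use a preliminary solve to choose continuation pairs that improve the conditioning. They bound the condition number in the sequential case and show that parallel solves cannot in general produce an orthonormal basis. Their parallel strategy is supported by experiments. The backward error bounds known to us all contain a condition number generated by the algorithm; see [7] for inexact rational Krylov, [14] for shift-and-invert Arnoldi, and [3] for $s$-step GMRES. Loss of orthogonality in extended Krylov methods is analyzed in [8].

We address the question behind these works: how much parallelism is compatible with backward stability? We count rounds of simultaneous solves and matrix-vector products of accuracy $\varepsilon$, and write $L=\log(1/\varepsilon)$. In the table, $\kappa$ is the scaled condition number of (1.1) for the perturbed matrix, $\chi$ measures the conditioning of a single shifted system, and $c$ is a polynomial in $m$.

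| Matrices | Shifts used | Rounds | Result |
|---|---|---|---|
| Hermitian | auxiliary | $O(L\log L)$ | Theorem 4.1 |
| general, $c\chi\varepsilon<1$ | the poles, if distinct | at most $4+8\log\kappa/\log(1/(c\chi\varepsilon))$ | Theorem 3.2 |
| Hermitian | the poles | worst case at least $\log\kappa/(3L)$ and $m/L$ | Theorem 5.2 |
| general | any | worst case at least $(m-2)/3$ | Theorem 5.3 |

The first row is our main result. It needs $O(mL)$ processes and makes no assumption on $b$, on eigenvalue gaps, or on $\kappa$. It covers repeated and infinite poles, where partial fractions give no parallelism at all, and so includes the Lanczos process. It is a complexity result: its constants are large, and computations with projected matrices, of order $O(mL^2\log L)$, are assumed exact. The algorithm of the second row uses one working precision and one factorization per pole. The lower bounds apply to deterministic algorithms with any number of processes, when $\varepsilon$ is below a negative power of $m$.

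Section 2 introduces the basic parallel step, called a sweep. Section 3 bounds the number of sweeps for prescribed poles, and section 4 treats Hermitian matrices. The lower bounds are proved in section 5, and section 6 lists open questions.

## 2. A backward stable parallel sweep

We fix the model of computation in section 2.1 and the invariant maintained by our algorithms in section 2.2. The sweep is analyzed in section 2.3.

### 2.1. The model

All norms are 2-norms, and we scale so that $\|A\|\le1$ and $\|b\|=1$. A shift is written as $\xi=\mu/\nu$ with $|\mu|^2+|\nu|^2=1$, and $A_\xi=\nu A-\mu I$. Fix $\varepsilon\le1/16$. For an input $y$, a *solve* and a *product* return a vector $x$ with

$$\|A_\xi x-y\|\le\varepsilon\|x\|\qquad\text{and}\qquad\|x-Ay\|\le\varepsilon\|y\|,\tag{2.1}$$

respectively. Nothing else is assumed about the errors. A *round* is a set of solves and products, one per process, whose inputs are all known at its start. Orthogonalization and other dense linear algebra are not counted.

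Unless stated otherwise, these other operations use floating-point arithmetic with unit roundoff at most $\varepsilon/N$, without overflow or underflow. Let $d<N$ bound the order of all decompositions and the number of simultaneous shifts. We write $O_d(t)$ for a quantity of norm at most $t$ times a fixed polynomial in $d$. Constants in $O(\cdot)$ are absolute.

We use the following facts from [6, Chapters 3, 8, 19, 20]. Sums and products have errors $O_d(\varepsilon)$ relative to the norms of their operands. A solution of $YR=C$ computed by substitution satisfies $YR=C+O_d(\varepsilon\|Y\|\|R\|)$. Householder QR and least squares are backward stable with relative error $O_d(\varepsilon)$. The basis $V$ is stored in Householder form. Thus $V$ denotes an exactly orthonormal matrix, which is applied with relative error $O_d(\varepsilon)$.

### 2.2. Stable decompositions

A relation $AVK=VH$ is a *rational Arnoldi decomposition* (RAD) of order $n$ if $V\in\mathbb C^{N,n+1}$ is orthonormal, $K,H\in\mathbb C^{n+1,n}$ are upper Hessenberg, and each pair $(h_{j+1,j},k_{j+1,j})$ is a nonzero multiple of $(\mu_j,\nu_j)$ with $\xi_j\notin\Lambda(A)$. Its range is then $\mathcal R(V)=\mathcal Q_{n+1}(A,v_1,q_n)$; see [1, Section 2].

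Three polynomials $c_0,c_2,c_1$ in $d$ appear below. They are chosen sufficiently large, in this order.

**Definition 2.1.** A triple $(V,K,H)$, with $V$ orthonormal and $K,H$ upper Hessenberg, is a *stable decomposition* with poles $\xi_j$ if

1. $v_1-b$ and every column of $F=AVK-VH$ have norm at most $c_0\varepsilon$;
2. $|\nu_jh_{j+1,j}-\mu_jk_{j+1,j}|\le c_0\varepsilon$ for all $j$;
3. every entry of $K^*K-I$ has modulus at most $1/(4d)$.

The vector $v_1$ alone is a stable decomposition of order $0$. Condition 3 makes $Z=VK$ well conditioned, so the usual conversion of a residual into a backward error [7, 16] loses nothing.

**Lemma 2.2.** *Let a stable decomposition have poles with $\|A_{\xi_j}^{-1}\|\le\chi$, where $c_1\chi\varepsilon\le1$. There is an RAD $\tilde A\tilde V\tilde K=\tilde V\tilde H$ with the same poles and $\tilde v_1=b$, such that $\tilde A,\tilde V,\tilde K,\tilde H$ are within $O_d(\varepsilon)$ of $A,V,K,H$.*

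*Proof.* Replace each subdiagonal pair by a nonzero multiple of $(\mu_j,\nu_j)$ at distance $O_d(\varepsilon)$. Multiply $V$ by a unitary matrix $I+O_d(\varepsilon)$ that maps $v_1$ to $b$. The new residual is $\tilde F=O_d(\varepsilon)$, and we put $\tilde A=A-\tilde F(\tilde V\tilde K)^\dagger$. Since $\chi\|\tilde A-A\|<1$, no pole is an eigenvalue of $\tilde A$. ∎

### 2.3. The sweep

A sweep accepts those solutions that are independent up to a small threshold $\tau$. Orthogonalizing them magnifies errors by up to $1/\tau$. We remove this loss by one step of iterative refinement [6, Chapter 12], applied to the decomposition itself. The correction equation splits into independent systems with the same shifts.

Let $\chi\ge1$ bound $\|A_\xi^{-1}\|$ for the shifts of the sweep. We require

$$c_1\sqrt{\chi\varepsilon}\le\tau\le1/c_1.\tag{2.2}$$

**Algorithm 2.1** (one sweep).

*Input:* a stable decomposition $(V,K,H)$, and shifts $\xi_j$ with continuation vectors $t_j\ne0$.

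1. Solve $A_{\xi_j}x_j=Vt_j$ for all $j$. Divide $x_j$ and $t_j$ by $\|x_j\|$.
2. Compute the least squares residuals $x_j'=x_j-VKy_j$.
3. Accept a subset of the $x_j'$ satisfying (2.3) below, and skip the remaining lines if it is empty. Let $X$ contain these vectors, and let $D_\mu,D_\nu$ be the diagonal matrices of their $\mu_j,\nu_j$.
4. Compute $Y=AX$ and $W_0=(I-VV^*)(X\bar D_\nu+Y\bar D_\mu)$. Let $R$ and $G$ be the triangular QR factors of $X$ and $\begin{bmatrix}W_0\\ \tau I\end{bmatrix}$.
5. By substitution, compute
$$W=W_0G^{-1},\qquad K'=\begin{bmatrix}V^*X\\ GD_\nu\end{bmatrix}R^{-1},\qquad H'=\begin{bmatrix}V^*Y\\ GD_\mu\end{bmatrix}R^{-1}.$$
6. Compute $F'=A([V\ W]K')-[V\ W]H'$. Solve $AUD_\nu-UD_\mu=F'R$, which is one shifted system per column. Compute $\Delta=UG^{-1}$ by substitution.
7. Extend the Householder factorization by $W-\Delta=VC_1+QC_2$. Append $Q$ to $V$. With $C=\begin{bmatrix}I&C_1\\0&C_2\end{bmatrix}$, append $CK'$ to $K$ and $CH'$ to $H$.

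A sweep takes two rounds of solves and two rounds of products. Line 3 has to ensure that

$$\sigma_{\min}(X)\ge\tau,\qquad\operatorname{dist}(x_j',\mathcal R(X))\le18\sqrt d\,\tau\quad\text{for all }j.\tag{2.3}$$

This is achieved by volume maximization, as in Gu and Eisenstat [4]. Append $\tau I$ below the matrix of all $x_j'$, and give a set $S$ of the resulting columns the score $\operatorname{vol}(S)/(6\sqrt d\,\tau)^{|S|}$. Starting from the empty set, add or remove one column as long as this doubles the computed score. All singular values involved are at least $\tau$, so scores have relative errors $O_d(\varepsilon/\tau)$. The search therefore stops after $O(d\log(1/\tau))$ moves, at a set where no move triples the true score.

Considering additions gives the second bound in (2.3). Considering removals shows that each accepted augmented column is at distance at least $2\sqrt d\,\tau$ from the span of the others. These columns thus have smallest singular value at least $2\tau$, which gives the first bound.

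**Proposition 2.3.** *Under (2.2), a sweep returns a stable decomposition $(V_+,K_+,H_+)$ whose new poles are the accepted shifts. Moreover, $\operatorname{dist}(x_j,\mathcal R(V_+K_+))=O_d(\tau)$ for every $j$.*

*Proof.* If nothing is accepted, this follows from (2.3). Otherwise put $\varepsilon'=\varepsilon+\|F\|$. Taking $c_1^2\ge1+c_0\sqrt d$, we have $\chi\varepsilon'\le\tau^2$. No polynomial implied in this proof depends on $c_0$ or $c_1$.

*The uncorrected block.* By (2.3), $\|R^{-1}\|\le2/\tau$ and $XR^{-1}=\hat Z+O_d(\varepsilon/\tau)$ with $\hat Z$ orthonormal. Line 2 gives $Z^*X=O_d(\varepsilon)$, and so $Z^*\hat Z=O_d(\tau)$.

Let $\Pi=I-VV^*$. Since $A_{\xi_j}x_j=Vt_j+O_d(\varepsilon)$, $\Pi AZ=\Pi F$, and $\|y_j\|\le2$, we have $\Pi(AXD_\nu-XD_\mu)=O_d(\varepsilon')$. Using $|\mu_j|^2+|\nu_j|^2=1$, we obtain

$$W_0D_\nu=\Pi X+O_d(\varepsilon'),\qquad W_0D_\mu=\Pi AX+O_d(\varepsilon').\tag{2.4}$$

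For every $v$, the norm $\|Gv\|$ is within a factor $2$ of $(\|W_0v\|^2+\tau^2\|v\|^2)^{1/2}$. Hence $\|G^{-1}\|\le2/\tau$, $\|W_0G^{-1}\|\le2$, and, by (2.4),

$$\|GD_\nu R^{-1}\|\le2\|W_0D_\nu R^{-1}\|+2\tau\|R^{-1}\|=O_d(1).$$

The same holds for $D_\mu$. As $\varepsilon/\tau$ is small, the computed $W,K',H'$ are all $O_d(1)$, and the substitutions in line 5 have residuals $O_d(\varepsilon)$. Together with (2.4), this yields

$$[V\ W]K'R=X+O_d(\varepsilon'),\qquad[V\ W]H'R=AX+O_d(\varepsilon').\tag{2.5}$$

*The correction.* The computed $F'$ is within $O_d(\varepsilon)$ of the true residual of $([V\ W],K',H')$. By (2.5), $F'R=O_d(\varepsilon')$, and therefore

$$F'=O_d(\tau),\qquad U=O_d(\chi\varepsilon')=O_d(\tau^2),\qquad\Delta=O_d(\tau).$$

Let $K_2,H_2$ be the lower blocks of $K',H'$. Each error in the next display is $O_d(\varepsilon)$ times the norm of $F'$, $U$, or $\Delta$:

$$(A\Delta K_2-\Delta H_2)R=A\Delta GD_\nu-\Delta GD_\mu+O_d(\varepsilon\tau)=F'R+O_d(\varepsilon\tau).$$

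Multiplication by $R^{-1}$ gives $A\Delta K_2-\Delta H_2=F'+O_d(\varepsilon)$. Thus

$$A[V\ \ W-\Delta]K'-[V\ \ W-\Delta]H'=O_d(\varepsilon).$$

*The invariant.* Line 7 adds an error $O_d(\varepsilon)$, whatever the rank of $W-\Delta$. The matrices $C_2,K_2,H_2$ are upper triangular, so the new pencil is Hessenberg. Its new subdiagonal pairs equal $(C_2)_{jj}g_{jj}r_{jj}^{-1}(\mu_j,\nu_j)$ up to $O_d(\varepsilon)$. Conditions 1 and 2 follow if $c_0$ exceeds the implied polynomials. Old columns are unchanged, so errors do not accumulate from sweep to sweep.

By (2.5), the new columns of $V_+K_+$ are $\hat Z+O_d(\tau)$. This gives condition 3, since $\tau\le1/c_1$. With (2.3) it also gives the distance bound. ∎

## 3. Parallel rational Arnoldi with prescribed poles

A rejected solution is nearly contained in the new space. Section 3.1 shows that this approximation improves geometrically from sweep to sweep, even far below the level of rounding errors. Section 3.2 deduces that no pole is rejected for long.

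### 3.1. Continuation vectors from residuals

After a sweep, we update $t_j$ for each shift that is to be used again. Write $(V,K,H)$ for the new decomposition and pad $t_j$ with zeros. Compute the least squares solution $y$ of $VKy\approx x_j$, and a unit left null vector $s$ of $\nu_jH-\mu_jK$ by Householder QR. (The vector $s$ is Ruhe's continuation vector [11].) With $\sigma=\varepsilon/\tau$, set

$$r=t_j-(\nu_jH-\mu_jK)y,\qquad t_j^{\rm new}=\begin{cases}r&\text{if }|s^*r|>\sigma,\\ r+4\sigma s&\text{otherwise.}\end{cases}\tag{3.1}$$

The second case prevents rounding errors from erasing the only component that can enlarge the space.

Consider a run of sweeps ending with $(V,K,H)$. An *exact model* of the run is a relation $\tilde A\tilde V\tilde K=\tilde V\tilde H$, with matrices within $O_d(\varepsilon)$ of $A,V,K,H$, that has the following property. For each order $n$ reached at the end of a sweep, the first $n$ columns of $\tilde K$ and $\tilde H$ vanish below row $n+1$. We write $\mathcal D_n$ for the span of the first $n$ columns of $\tilde V\tilde K$. Lemmas 2.2 and 4.2 provide exact models, with implied polynomials that depend only on $c_0$.

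Put $\theta=c_2\tau$. Taking $c_1\ge2c_2$, we have $\theta\le1/2$.

**Lemma 3.1.** *Fix an exact model. Suppose that a shift $\xi$ takes part in $k\ge1$ consecutive sweeps satisfying (2.2), with initial continuation vector $t$ and updates (3.1), and that these end at order $n$. Then $x=\tilde A_\xi^{-1}\tilde Vt$ satisfies*

$$\operatorname{dist}(x,\mathcal D_n)\le\theta^k\|x\|.$$

*Moreover, the last updated vector satisfies $\tilde A_\xi^{-1}\tilde Vt^{\rm new}\notin\mathcal D_n$.*

*Proof.* Consider one sweep, and restrict the model to the order $n$ at its end. Put $M=\tilde A_\xi^{-1}\tilde V$ and $P=\nu\tilde H-\mu\tilde K$. Then $\|M\|\le2\chi$ and $MP=\tilde V\tilde K$, so $\sigma_{\min}(P)\ge1/(4\chi)$. Scale $t$ exactly by the factor used in line 1, so that $Mt=x_j+O_d(\chi\varepsilon)$ and $\|Mt\|\ge1/2$. By Proposition 2.3, the vector $\tilde r=t-Py$ satisfies

$$M\tilde r=O_d(\tau),\qquad r=\tilde r+O_d(\varepsilon).$$

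Since $\chi\sigma\le\tau$, also $Mt^{\rm new}=O_d(\tau)$.

We have $s^*P=O_d(\varepsilon)$, so the component of $s$ in $\mathcal R(P)$ is $O_d(\chi\varepsilon)$. Hence every vector $v$ has a unique representation $v=\beta(v)s+Py'$, and $|\beta(v)|\le2\|v\|$. Write $\beta=\beta(t)=\beta(\tilde r)$ and $\beta'=\beta(t^{\rm new})$. Applying $M$ to $\tilde r=\beta s+Py'$ gives $y'=O_d(\tau+\chi|\beta|)$. The computed value of $s^*r$ therefore differs from $\beta$ by

$$O_d(\chi\varepsilon)|\beta|+O_d(\varepsilon)\le(|\beta|+\sigma)/10.$$

In the first case of (3.1), this gives $|\beta|\ge0.8\sigma$, while $|\beta'-\beta|\le\sigma/10$. In the second case it gives $|\beta|\le1.3\sigma$, while $|\beta'-\beta-4\sigma|\le\sigma/10$. In both cases $\beta'\ne0$ and $|\beta/\beta'|\le2$.

It follows that $Mt^{\rm new}\notin\mathcal D_n$ and, for large enough $c_2$,

$$Mt-\frac\beta{\beta'}Mt^{\rm new}\in\mathcal D_n,\qquad\Big\|\frac\beta{\beta'}Mt^{\rm new}\Big\|\le\theta\|Mt\|.$$

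The spaces $\mathcal D_n$ are nested, so induction over the sweeps completes the proof. ∎

### 3.2. The number of sweeps

Our first algorithm repeats sweeps, with updates (3.1), on the poles that have not yet been accepted. Each process keeps its pole and its factorization.

**Theorem 3.2.** *Let a stable decomposition of order $n$ and $p$ distinct new poles be given, with nonzero continuation vectors $t_j$ and $d=m=n+p<N$. Suppose that $\|A_\xi^{-1}\|\le\chi$ for all old and new poles, and that (2.2) holds. Then the algorithm terminates. Its output is within $O_m(\varepsilon)$ of an RAD for a matrix $\tilde A=A+O_m(\varepsilon)$, with starting vector $b$ and the prescribed poles in their order of acceptance. The number of sweeps is at most*

$$1+\frac{\log\kappa}{\log(1/\theta)}.$$

*Here $\kappa$ is the infimum, over column scalings, of the condition number of the matrix formed by an orthonormal basis of $\mathcal D_n$ and the $p$ vectors $\tilde x_j=\tilde A_{\xi_j}^{-1}\tilde Vt_j$.*

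*Proof.* If the algorithm did not terminate, the decomposition would eventually stay fixed. Apply Lemma 3.1 to its model from Lemma 2.2. For a remaining pole we would obtain a vector outside a fixed subspace whose relative distance from that subspace is at most $\theta^k$ for every $k$. This is impossible. Backward stability follows from Proposition 2.3 and Lemma 2.2.

For the count we may assume $\kappa<\infty$. If $\xi_j$ is accepted at position $i$, the leading $(i+1)\times i$ part of $\nu_j\tilde H-\mu_j\tilde K$ has rank $i$ and a zero last row. Its range contains $t_j$, so $\tilde x_j\in\mathcal D_i$. By counting dimensions, the current space $\mathcal D$ is always spanned by $\mathcal D_n$ and the accepted $\tilde x_j$. Every other $\tilde x_j$ is thus at distance at least $\|\tilde x_j\|/\kappa$ from it. If a pole is still waiting after $k$ sweeps, Lemma 3.1 gives $1/\kappa\le\theta^k$. ∎

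Take $n=0$, $p=m$, and $\tau=c_1\sqrt{\chi\varepsilon}$, and put $c=c_1^4$. If $c\chi\varepsilon<1$, the entire decomposition is computed in at most

$$4+\frac{8\log\kappa}{\log(1/(c\chi\varepsilon))}\tag{3.2}$$

rounds. No assumption such as $\kappa\varepsilon<1$ is needed. For repeated poles or fewer processes, Theorem 3.2 applies to successive batches of distinct poles, and the backward error remains $O_m(\varepsilon)$.

## 4. Hermitian matrices

The bound (3.2) can grow linearly with $m$, and it gives no parallelism for a single repeated pole. We now remove both limitations for Hermitian matrices. In this section, computations with projected matrices, including their eigendecompositions, are exact. The sweeps remain in floating-point arithmetic. An integer $B\ge2$ trades processes for rounds.

**Theorem 4.1.** *There is a polynomial $c=c(m,B,L)$ with the following property. Let $A$ be Hermitian, let $\delta=c\varepsilon<1$, and let $\xi_1,\dots,\xi_m\in\mathbb C\cup\{\infty\}$ be any poles at distance greater than $\delta$ from $\Lambda(A)$. Put $J=2+L/\log B$.*

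*Using $O(J\log J)$ rounds on $O(mBL)$ processes, and exact arithmetic on matrices of order $O(mBLJ\log J)$, one can compute a matrix within $\delta$ of an orthonormal basis $\hat V$ of $\mathcal Q_{m+1}(\hat A,b,q_m)$, where*

$$\hat A=\hat A^*,\qquad\|\hat A-A\|\le\delta.$$

*Either this space is $\hat A$-invariant of dimension at most $m$, or one also obtains the pencil of an RAD $\hat A\hat V\hat K=\hat V\hat H$ with the poles in the given order.*

For $B=2$ this gives $O(L\log L)$ rounds. If $\varepsilon=m^{-a}$ with a sufficiently large fixed $a$, that is $O(\log m\log\log m)$ rounds. In the same regime, $B=\lceil m^\gamma\rceil$ with fixed $0<\gamma\le1$ gives a constant number of rounds.

The algorithm never needs to solve with the prescribed poles. It builds a larger space from auxiliary shifts and extracts the desired space from it. Extraction from a larger space has been used for approximate rational Krylov spaces in [9]. Here it has to be exact for a nearby matrix, and this requires shifts adapted to the spectrum at all scales.

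Throughout, $c$ is large enough that each fixed polynomial in $m,B,L$ occurring below is at most $1/\varepsilon$. We let $d$ be a sufficiently large constant multiple of $mBLJ\log J$. If $N\le d$, we read off $A$ with $N$ products, symmetrize, and solve the resulting small problem exactly. We therefore assume $d<N$.

### 4.1. A Hermitian exact model

In every sweep, just before the update (3.1), we add one step with the pole $\infty$. That is, we compute a unit left null vector $t$ of $K$, append $[t^T\ 0]^T$ to $K$, and extend $V$ and $H$ by orthogonalizing $AVt$. This preserves the conclusions of Proposition 2.3 and makes the last row of $K$ zero. The orders reached in this way are called *checkpoints*, and $V_n$ denotes the first $n$ columns of $V$.

Let $n(j)$ be the first checkpoint not smaller than $j$. On reaching it, we compute $t_{ij}\approx v_i^*Av_j$ for $j\le i\le n(j)+1$, taking the real part if $i=j$. We put $t_{ij}=0$ for $i>n(j)+1$, and $t_{ji}=\bar t_{ij}$. Let $T_n$ be the leading $n\times n$ matrix of these entries, and let $a_n^*=[t_{n+1,1}\ \cdots\ t_{n+1,n}]$. A sweep now takes six rounds.

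**Lemma 4.2.** *The run has an exact model with $\tilde A$ Hermitian and $\tilde V=V$ such that, at every checkpoint,*

$$\mathcal D_n=\mathcal R(V_n),\qquad\tilde AV_n=V_nT_n+v_{n+1}a_n^*.\tag{4.1}$$

*Proof.* Complete the final $V$ to an orthonormal basis of $\mathbb C^N$. In this basis, let $\tilde A$ have the entries $t_{ij}$ when $\min(i,j)$ does not exceed the last checkpoint, and the entries of $A$ otherwise. At a checkpoint $n$, the upper square part of $K$ is well conditioned, so $(I-V_{n+1}V_{n+1}^*)AV_n=O_d(\varepsilon)$. Hence $\tilde A=A+O_d(\varepsilon)$. Take $\tilde K=K$ and $\tilde H=V^*\tilde AVK$. The remaining properties follow from the zero pattern of $(t_{ij})$. ∎

We write $T$ and $a$ for the quantities at the last checkpoint. Both have norm less than $2$. If $a^*f(T)e_1$ vanished for all $f\in\mathcal P_m/q_m$, the desired space could be computed from $T$ alone. We will achieve this after a small perturbation.

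### 4.2. Choosing the auxiliary shifts

Let $\eta=\varepsilon^4$ and $\ell=\lceil CL\rceil$, with a sufficiently large absolute constant $C$. Level $k$ uses the grid of spacing $h=h_k=B^{-k}$. To a grid point $x$ we attach the $2\ell$ shifts $x+2h\omega$ with $\omega^{2\ell}=-1$, and the filter

$$\phi_x(\lambda)=\frac1{1+y^{2\ell}},\qquad y=\frac{\lambda-x}{2h},$$

which is familiar from contour integral eigensolvers [13]. For a polynomial $\pi$ of degree less than $2\ell$, partial fractions give

$$\pi(y)\phi_x(\lambda)=-\frac h\ell\sum_{\omega^{2\ell}=-1}\frac{\omega\,\pi(\omega)}{\lambda-(x+2h\omega)}.\tag{4.2}$$

All grid points used lie in $[-4,4]$, so their shifts satisfy $|z|\le6$ and $|\operatorname{Im}z|\ge2h/\ell$. We may thus use $\chi_k=4\ell/h_k$ and $\tau_k=c_1\sqrt{\chi_k\varepsilon}$. The last level $k_*$ is the largest $k$ with $\tau_k\le1/(c_1\sqrt B)$. Then (2.2) holds on all levels, and

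$$0\le k_*<J,\qquad h_{k_*}\le4\ell c_1^4B^2\varepsilon,\qquad\theta_k=c_2\tau_k\le B^{-(k_*-k+1)/2}.\tag{4.3}$$

A grid point $x$ is *crowded* if $|x-\xi_j|\le16h$ for some $j$, or if $\sum_jh/|x-\xi_j|>L$.

**Algorithm 4.1** (auxiliary space). Set $\mathcal E_0=\{-2,-1,0,1,2\}$. For $k=0,\dots,k_*$:

1. Perform $s_k$ sweeps with the shifts of all points of $\mathcal E_k$, where $s_k$ is the least integer with $\theta_k^{s_k}\le2^{-\ell}\varepsilon^2$. Start with the continuation vectors $e_1$, and keep every shift in all these sweeps, whether accepted or not.
2. Mark $x\in\mathcal E_k$ as *occupied* if $\|\phi_x(T_n)e_1\|>\eta$ at the current checkpoint $n$.
3. Split the occupied, uncrowded points into 16 classes according to $x/h_k$ modulo 16. In each class choose $m+1$ nodes whose Lagrange functions in $\mathcal P_m/q_m$ are bounded by $2$ on the class. If a class has fewer points, choose all of them.
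4. Let $\mathcal A_k$ consist of the chosen nodes and the crowded points of $\mathcal E_k$. Let $\mathcal E_{k+1}$ consist of the points of $h_{k+1}\mathbb Z$ within distance $h_k$ of $\mathcal A_k$.

The nodes in line 3 are approximate weighted Fekete points [12]. They are found by exchanges: replacing a node by a point where its Lagrange function exceeds $2$ in modulus more than doubles the weighted Vandermonde determinant.

There are $O(m)$ crowded points on each level. Indeed, at most $33m$ grid points are within $16h$ of a pole. Over the other grid points in $[-4,4]$, the sum of $h/|x-\xi_j|$ is $O(\log(2/h))=O(L)$ for each $j$, so only $O(m)$ of them satisfy the second condition. Consequently $|\mathcal A_k|=O(m)$ and $|\mathcal E_k|=O(mB)$, and a sweep has $O(mBL)$ shifts. By (4.3),

$$\sum_{k=0}^{k_*}s_k\le\sum_{k=0}^{k_*}\Big(1+\frac{O(J)}{k_*-k+1}\Big)=O(J\log J).$$

This proves the counts in Theorem 4.1 and justifies the choice of $d$.

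### 4.3. What the auxiliary shifts certify

Let $\lambda_i$ be the eigenvalues of $T$, and let $\alpha_i$ and $\beta_i$ be the coordinates of $a$ and $e_1$ in an orthonormal eigenbasis. Put

$$w_i=\bar\alpha_i\beta_i,\qquad\langle f\rangle=a^*f(T)e_1=\sum_iw_if(\lambda_i),\qquad\|f\|_T=\max_i|f(\lambda_i)|.$$

Note that $\sum_i|w_i|\le2$.

**Lemma 4.3.** *Let $x\in\mathcal E_k$ and $h=h_k$.*

*(a) Every shift $z$ of $x$ satisfies $|a^*(T-zI)^{-1}e_1|<4\cdot2^{-\ell}$.*

*(b) If $x$ is occupied, then $|\lambda_i-x|<4h$ for some $i$.*

*(c) If $x$ is not occupied, then $\|\phi_x(T)e_1\|<2\eta$.*

*Proof.* Let $n$ be the last checkpoint of level $k$, or any later one. By Lemma 3.1, $u=(\tilde A-zI)^{-1}v_1$ is within $2^{-\ell}\varepsilon^2/|\operatorname{Im}z|$ of $\mathcal R(V_n)$. Its Galerkin approximation $u_n=V_n(T_n-zI)^{-1}e_1$ is its image under the projector $V_n(T_n-zI)^{-1}V_n^*(\tilde A-zI)$, which has norm at most $8/|\operatorname{Im}z|$. Since $|\operatorname{Im}z|\ge8/\chi_k\ge8\varepsilon$, we obtain $\|u-u_n\|\le2^{-\ell}/4$.

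By (4.1), $|a_n^*(T_n-zI)^{-1}e_1|=\|(\tilde A-zI)(u-u_n)\|$, which proves (a). By (4.2), the number $\|\phi_x(T_n)e_1\|$ is within $2^{-\ell}$ of $\|\phi_x(\tilde A)v_1\|$ for all these $n$. The value tested in line 2 thus differs from $\|\phi_x(T)e_1\|$ by at most $\eta/2$. This proves (c). It also proves (b), because $\phi_x\le4^{-\ell}<\eta/2$ when $|\lambda-x|\ge4h$. ∎

These are open conditions on $T$, and we need no further information about the sweeps. After adding an arbitrarily small real multiple of the identity to $T$ and $\tilde A$, we may therefore assume that no $\lambda_i$ is a prescribed pole.

The next lemma explains why only $O(m)$ points per level need refinement.

**Lemma 4.4.** *Let $x\in\mathcal E_k\setminus\mathcal A_k$ be occupied. Every $f\in\mathcal P_m/q_m$ is analytic on the disc $|z-x|\le8h_k$ and satisfies $|f(z)|\le\varepsilon^{-33}\|f\|_T$ there.*

*Proof.* Let $x_0,\dots,x_m$ be the nodes in the class of $x$. Choose eigenvalues $\tilde x_i$ of $T$ with $|\tilde x_i-x_i|<4h$. They are distinct, since the class is $16h$-separated. We compare

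$$\tilde l_i(z)=\frac{q_m(\tilde x_i)}{q_m(z)}\prod_{j\ne i}\frac{z-\tilde x_j}{\tilde x_i-\tilde x_j}\qquad\text{with}\qquad l_i(x)=\frac{q_m(x_i)}{q_m(x)}\prod_{j\ne i}\frac{x-x_j}{x_i-x_j}.$$

Within distance $8h$ of an uncrowded point $x'$, the function $\log|q_m|$ changes by at most $\sum_j16h/|x'-\xi_j|\le16L$. The factors containing $q_m$ therefore differ by a factor of at most $\varepsilon^{-32}$.

By separation, the sums of $h/|x-x_j|$ and of $h/|x_i-x_j|$ over $j\ne i$ are at most $(1+\log m)/8$. The ratio of the products is thus at most

$$\prod_{j\ne i}\Big(1+\frac{12h}{|x-x_j|}\Big)\Big(1-\frac{8h}{|x_i-x_j|}\Big)^{-1}\le e^{28(1+\log m)/8}\le(em)^4.$$

Since $|l_i(x)|\le2$, interpolation at the $\tilde x_i$ gives $|f(z)|\le2(m+1)(em)^4\varepsilon^{-32}\|f\|_T$. ∎

To combine the levels we use an analytic partition of unity. On level $k$, let $\psi_x$ be the convolution of the indicator of $[x-h/2,x+h/2]$ with the Gaussian density of variance $h^2/(8\log(1/\eta))$. This density has mass at most $\eta$ outside $[-h/2,h/2]$. Any sum of distinct $\psi_x$ of one level is entire, takes values in $[0,1]$ on $\mathbb R$, and has modulus at most $\eta^{-4(\operatorname{Im}z/h)^2}$ on $\mathbb C$. Define

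$$\Phi_{-1}=1,\qquad g_{k,x}=\Phi_{k-1}\psi_x\quad(x\in\mathcal E_k),\qquad\Phi_k=\sum_{x\in\mathcal A_k}g_{k,x}.$$

On $\mathbb R$ we have $0\le\Phi_k\le1$ and $0\le g_{k,x}\le1$, and $g_{k,x}(\lambda)\le\eta$ if $|\lambda-x|\ge h_k$. Multiplying the complex bounds of levels $0,\dots,k$, and using $256\sum_{j\ge0}B^{-2j}<342$, gives

$$|g_{k,x}(z)|\le\eta^{-342}\qquad\text{for }|z-x|\le8h_k.\tag{4.4}$$

Furthermore,

$$0\le\Phi_{k-1}-\sum_{x\in\mathcal E_k}g_{k,x}\le\eta\qquad\text{on }[-2,2].\tag{4.5}$$

To see this, suppose first that $k=0$ or that $\lambda$ is within $h_{k-1}$ of $\mathcal A_{k-1}$. Then the cells of $\mathcal E_k$ cover $[\lambda-h_k/2,\lambda+h_k/2]$, so $\sum_{x\in\mathcal E_k}\psi_x(\lambda)\ge1-\eta$. In the remaining case $\Phi_{k-1}(\lambda)\le\eta$.

**Proposition 4.5.** *For all $f\in\mathcal P_m/q_m$ and all $x\in\mathcal A_{k_*}$,*

$$|\langle(1-\Phi_{k_*})f\rangle|=O(mBL\eta)\|f\|_T,\qquad|\langle g_{k_*,x}\rangle|=O(\eta).$$

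*Proof.* We first prove a local bound. Let $x\in\mathcal E_k$, and let $f$ be any function with $\|f\|_T\le1$ that is analytic and bounded by $\varepsilon^{-33}$ on $|z-x|\le8h_k$. We claim that $g=g_{k,x}f$ satisfies $\langle g\rangle=O(\eta)$.

By (4.4), $|g|\le\Gamma=\eta^{-342}\varepsilon^{-33}$ for $|y|\le4$. We choose the constant $C$ so that $\Gamma2^{-\ell}\le\eta$. Let $\pi$ be the Taylor polynomial of $g$ of degree $\ell$ in $y$. Cauchy's estimates give $|g-\pi|\le\eta$ for $|y|\le2$, and $|\pi(y)|\le2\Gamma\max(1,|y|)^\ell$ everywhere. At an eigenvalue of $T$ we distinguish three cases.

- If $|y|\le1/2$, then $|g|\le1$ and $1-\phi_x\le4^{-\ell}$.
- If $1/2<|y|\le2$, then $|g|\le\eta$.
- If $|y|>2$, then $|g|\le\eta$ and $|\pi\phi_x|\le2\Gamma2^{-\ell}$.

In each case $|g-\pi\phi_x|\le3\eta$. By (4.2) and Lemma 4.3(a), $\langle\pi\phi_x\rangle=O(\Gamma2^{-\ell})=O(\eta)$. The claim follows, and $f=1$ gives the second assertion.

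Now let $f\in\mathcal P_m/q_m$ with $\|f\|_T\le1$, and let $x\in\mathcal E_k\setminus\mathcal A_k$. If $x$ is occupied, Lemma 4.4 and the claim give $\langle g_{k,x}f\rangle=O(\eta)$. If not, Lemma 4.3(c) and the Cauchy–Schwarz inequality give $\sum_{|\lambda_i-x|\le h_k}|w_i|\le8\eta$, and the same bound follows. Finally, telescoping (4.5) shows that

$$1-\Phi_{k_*}=\sum_{k=0}^{k_*}\ \sum_{x\in\mathcal E_k\setminus\mathcal A_k}g_{k,x}+O(L\eta)\qquad\text{on }[-2,2].$$

The double sum has $O(mBL)$ terms. ∎

### 4.4. Extracting the prescribed space

It remains to deal with $O(m)$ very short intervals around $\mathcal A_{k_*}$. They may carry most of the weight of $b$, and they need not be separated from the rest of the spectrum. Instead of resolving them, we redistribute the weights $w_i$ inside them by a unitary transformation.

**Lemma 4.6.** *Let $\alpha,\beta,w'\in\mathbb C^r$ satisfy $\sum_iw_i'=\alpha^*\beta$ and $\sum_i|w_i'|\le\|\alpha\|\|\beta\|$. There is a unitary $U$ with $\overline{(U\alpha)_i}\,(U\beta)_i=w_i'$ for all $i$.*

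*Proof.* It suffices to find $\alpha',\beta'$ with the norms of $\alpha,\beta$ and with $\bar\alpha_i'\beta_i'=w_i'$, since the two pairs then have the same Gram matrix. The case $r=1$ is trivial. If $r\ge2$ and $w'=0$, take multiples of $e_1$ and $e_2$.

Otherwise assume $w_1'\ne0$, and start with $|\alpha_i'|=|\beta_i'|=|w_i'|^{1/2}$ and suitable phases. Then $\|\alpha'\|\|\beta'\|\le\|\alpha\|\|\beta\|$. Increase $|\beta_2'|$ continuously while keeping $\bar\alpha_2'\beta_2'=w_2'$. Since $\alpha_1'\ne0$, the product of the norms tends to infinity, so it attains the value $\|\alpha\|\|\beta\|$. Now scale $\alpha'$ and $\beta'$ by reciprocal positive factors. ∎

*Proof of Theorem 4.1.* Let $h=h_{k_*}$. Call the connected components of $\bigcup_{x\in\mathcal A_{k_*}}[x-h,x+h]$ *windows*. Each has length $O(mh)$. Put

$$\varphi=\sum_{x\in\mathcal A_{k_*}}g_{k_*,x}\mathbf 1_{[x-h,x+h]},\qquad s_W=\sum_{\lambda_i\in W}\varphi(\lambda_i)w_i\quad\text{for a window }W.$$

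Then $0\le\varphi\le1$ and $\varphi=\Phi_{k_*}+O(m\eta)$. Proposition 4.5 gives $\sum_W|s_W|=O(m\eta)$.

*Redistribution.* Set $w_i'=(1-\varphi(\lambda_i))w_i$, and then add $s_W$ to one entry in each window that contains eigenvalues. In every window this preserves the sum of the weights and does not increase the sum of their moduli. Lemma 4.6, applied to each window, gives a block diagonal unitary $U$, equal to the identity outside the windows, with $\overline{(U\alpha)_i}(U\beta)_i=w_i'$. Working in the eigenbasis of $T$, put $T'=U^*TU$. As $U$ only mixes eigenvectors belonging to the same window, $\|T'-T\|=O(mh)$.

*Exact annihilation.* By Proposition 4.5, every $f\in\mathcal P_m/q_m$ satisfies

$$\Big|\sum_iw_i'f(\lambda_i)\Big|\le O(mBL\eta)\|f\|_T\le\varepsilon^2\Big(\sum_i|f(\lambda_i)|^2\Big)^{1/2}.$$

Let $w''$ be the orthogonal projection of $w'$ onto the subspace of weights annihilating all these $f$. Then $\|w''-w'\|\le\varepsilon^2$.

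For scalars $u,v,t$, the equation $(u+s)(v+s)=uv+t$ has a root with $|s|\le|t|^{1/2}$, because the product of its roots is $-t$. We can therefore perturb $U\alpha$ and $U\beta$ by at most $\varepsilon$ in each entry so that their weights become $w''$. Multiplying by $U^*$ and returning to the original basis, we obtain $a'=a+O_d(\varepsilon)$ and $b'=e_1+O_d(\varepsilon)$ with

$$a'^*f(T')b'=0\qquad\text{for all }f\in\mathcal P_m/q_m.\tag{4.6}$$

We normalize $b'$ to unit length.

*Lifting.* Define the Hermitian matrix

$$A'=\tilde A+V_n(T'-T)V_n^*+v_{n+1}(a'-a)^*V_n^*+V_n(a'-a)v_{n+1}^*,$$

where $n$ is the last checkpoint. Then $A'V_n=V_nT'+v_{n+1}a'^*$. Run the exact rational Arnoldi algorithm on $(T',b')$ with the prescribed poles, none of which is an eigenvalue of $T'$. It returns an orthonormal basis $Y$ of $\mathcal Q_{m+1}(T',b',q_m)$ with first column $b'$. Either this space is invariant of dimension at most $m$, or we have an RAD $T'Y\hat K=Y\hat H$ of order $m$. By (4.6), $a'^*Y=0$, so $A'V_nY=V_nT'Y$. The invariance, or the decomposition, therefore carries over to $A'$ and $V_nY$.

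Let $\Omega=I+O_d(\varepsilon)$ be unitary with $\Omega V_nb'=b$, and set $\hat A=\Omega A'\Omega^*$ and $\hat V=\Omega V_nY$. We return the floating-point product $V_nY$, which is within $O_d(\varepsilon)$ of $\hat V$. By (4.3),

$$\|\hat A-A\|=O(mh)+O_d(\varepsilon)\le\delta$$

for a suitable polynomial $c$. As $A$ and $\hat A$ are Hermitian, the assumption on the poles ensures that none of them lies in $\Lambda(\hat A)$. Hence $\hat V$ spans $\mathcal Q_{m+1}(\hat A,b,q_m)$. ∎

## 5. Lower bounds

We now show that (3.2) has the right order, and that Theorem 4.1 needs both auxiliary shifts and an assumption on $A$. We consider deterministic algorithms that access $A$ only through (2.1), use any number $p$ of processes, and do all other computations exactly. Such an algorithm has *backward error $\delta$* if, for all valid answers to its queries, its output is within $\delta$ of an orthonormal basis of $\mathcal Q_{m+1}(\tilde A,b,q_m)$ for some $\tilde A$ with $\|\tilde A-A\|\le\delta$.

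### 5.1. A hidden chain

Let $N\ge m(p+2)+4$. Let $u_0=b,u_1,\dots,u_m$ be orthonormal and orthogonal to $e_1,e_2$, and put $S=\sum_{k<m}u_{k+1}u_k^*$. We use the two families $A=(S+S^*)/2$ and $A=e_1e_2^*+\gamma S$. The next lemma is the resisting oracle argument of Nemirovsky and Yudin [10].

**Lemma 5.1.** *Suppose that, for one of these families, every query with input $y$ has a valid answer that is either a fixed vector or $\pi(A)y$ with $\pi\in\mathcal P_s$, the vector or polynomial being independent of $u_1,\dots,u_m$. If an algorithm uses at most $R$ rounds and $Rs<m$, the chain and the answers can be chosen so that its output is orthogonal to all $u_k$ with $k>Rs$.*

*Proof.* Before round $r$, only $u_0,\dots,u_{(r-1)s}$ have been fixed. We require all later vectors to be orthogonal to the inputs of rounds $1,\dots,r$. The answers of round $r$ then depend only on $u_0,\dots,u_{rs}$, so we fix $s$ more vectors. After the last round we choose the remaining vectors orthogonal to the output as well. The dimension $N$ leaves room for these choices. ∎

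If the algorithm has backward error $\delta$, it follows that

$$|u_k^*v|\le\delta\|v\|\qquad\text{for all }v\in\mathcal Q_{m+1}(\tilde A,b,q_m)\text{ and }k>Rs.\tag{5.1}$$

### 5.2. Shifts away from the spectrum

**Theorem 5.2.** *Let $m\ge2$, $16\le\rho\le1/\varepsilon$, $\xi_j=\rho e^{2\pi ij/m}$, and $\delta\le1/(100m^4)$. Suppose that an algorithm uses only shifts of modulus at least $\rho$ and has backward error $\delta$ on the Hermitian family $A=(S+S^*)/2$. Then in the worst case it needs at least*

$$\frac{m\log\rho}{2L}\ge\frac{\log\kappa}{3L}$$

*rounds. Here $\kappa$ is the scaled condition number of (1.1) for any matrix within $\delta$ of $A$.*

*Proof.* Put $s=\lceil L/\log\rho\rceil\le2L/\log\rho$. The vector $x=-\mu^{-1}\sum_{j=0}^s(A/\xi)^jy$ has norm at least $\|y\|/2$ and residual at most $\rho^{-s-1}\|y\|$. It is thus a valid answer to a solve. Products are answered exactly, so Lemma 5.1 applies.

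Let $U_k$ be the Chebyshev polynomials of the second kind. Then $U_k(A)b=u_k$ and $\|U_k(A)\|\le k+1$ for $k\le m$. For $\tilde A=A+E$ with $\|E\|\le\delta$, the three-term recurrence gives

$$U_k(\tilde A)-U_k(A)=2\sum_{j<k}U_{k-1-j}(A)\,E\,U_j(\tilde A).$$

By induction, $\|U_k(\tilde A)\|\le2(k+1)$ and this difference has norm at most $4\delta k^3\le1/(25m)$. The vector $b'=(I-(\tilde A/\rho)^m)^{-1}b$ is within $2\cdot15^{-m}$ of $b$. Therefore

$$\|U_k(\tilde A)b'-u_k\|\le1/(4m)\qquad(k\le m).\tag{5.2}$$

Since $U_m(\tilde A)b'\in\mathcal Q_{m+1}(\tilde A,b,q_m)$, this contradicts (5.1) unless $Rs\ge m$.

It remains to bound $\kappa$. We have $(\xi_jI-\tilde A)^{-1}b=\xi_j^{-1}\sum_{k<m}(\tilde A/\xi_j)^kb'$. After column scaling, (1.1) is thus the matrix $M=[(\tilde A/\rho)^kb']_{k<m}$ times a unitary Fourier matrix, and $\|M\|\le2$. Let $C$ hold the monomial coefficients of $U_k(\rho z)$, $k<m$. The recurrence gives $\|C\|\le2(3\rho)^{m-1}$, and (5.2) gives $\sigma_{\min}(MC)\ge3/4$. Hence $\kappa\le(3\rho)^m\le\rho^{3m/2}$. ∎

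In this example $\chi\le2$. Once $\varepsilon$ is below a suitable negative power of $m$, Theorem 5.2 therefore matches (3.2) up to an absolute factor.

### 5.3. Non-Hermitian matrices

A single $2\times2$ Jordan block makes a disc of radius about $\sqrt\varepsilon$ numerically singular. Solves with shifts in that disc need not reveal anything, and the chain can be hidden inside it.

**Theorem 5.3.** *There is an absolute constant $c_*>0$ with the following property. Let $m\ge3$, let all poles satisfy $|\xi_j|\ge2$, and let $\varepsilon\le\delta\le c_*\varepsilon^{15/16}/m^2$. Every algorithm with backward error $\delta$ on all matrices of norm one needs at least $(m-2)/3$ rounds in the worst case, whatever shifts it uses.*

*Proof.* Take $A=e_1e_2^*+\gamma S$ with $\gamma=\varepsilon^{5/8}/2$. The hypothesis makes $\varepsilon$ and $m\gamma$ small, and gives $\delta=O(c_*\gamma^{3/2}/m^2)$.

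If $|\xi|\le\sqrt\varepsilon/2$, then $\|A_\xi(e_1+\xi e_2)\|\le\varepsilon/4$, so a large multiple of $e_1+\xi e_2$ is a valid answer. Otherwise answer with $x=-\mu^{-1}\sum_{j=0}^3(A/\xi)^jy$, which is exact for $\xi=\infty$. Let $y'$ be the part of $y$ orthogonal to $e_1,e_2$. The residual is at most $(\gamma/|\xi|)^4\|y'\|$, while $\|x\|\ge\|y'\|/(2|\xi|)$. The answer is valid because $2\gamma^4/|\xi|^3\le\varepsilon$. Lemma 5.1 thus applies with $s=3$. Suppose that $3R<m-2$.

Let $\tilde A=A+E$, $\alpha=e_2^*Ee_1$, and $\varrho=\max(\gamma,|\alpha|^{1/2})$. With $D=\operatorname{diag}(\varrho^{-1/2},\varrho^{1/2},I)$, we have

$$A_1:=D^{-1}\tilde AD=A_0+O(\delta\gamma^{-1/2}),\qquad A_0=\begin{bmatrix}0&\varrho\\ \alpha/\varrho&0\end{bmatrix}\oplus\gamma S.$$

The $2\times2$ block either has norm $\gamma$ or is $\varrho$ times a unitary matrix. Choose $r\in\{\gamma(1+1/m),\gamma(1+3/m)\}$ with $|r-\varrho|\ge\gamma/m$. On $|z|=r$, the resolvent of $A_0$ has norm at most $m/\gamma$, and that of $A_1$ differs from it by $O(c_*/\gamma)$. No eigenvalue crosses the circle along the segment from $A_0$ to $A_1$. So $A_1$ has at most two eigenvalues $\lambda_i$ outside the circle, counted with multiplicity. Put

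$$f(z)=(z/\gamma)^{m-2}\,\frac{\prod_i(1-z/\lambda_i)}{\prod_j(1-z/\xi_j)}\in\mathcal P_m/q_m.$$

This function is $O(1)$ on $|z|\le r$ and annihilates the outer spectral subspace of $A_1$. Hence

$$f(A_1)b=\frac1{2\pi i}\oint_{|z|=r}f(z)(zI-A_1)^{-1}b\,dz=f(\gamma S)b+O(c_*).$$

The vector $f(\gamma S)b$ has norm $O(1)$, and its component along $u_{m-2}$ is $1$. Thus $v=f(\tilde A)b=Df(A_1)b$ satisfies $|u_{m-2}^*v|\ge1/2$ and $\|v\|=O(\gamma^{-1/2})$. For small $c_*$ this contradicts (5.1). ∎

## 6. Summary and future work

With numerically nonsingular shifted systems, the ill-conditioning of a parallel rational Krylov basis need not increase the backward error. By Theorem 3.2 it costs a number of rounds proportional to the logarithm of the condition number. By Theorem 5.2 this cost cannot be avoided in the worst case when only the prescribed poles are used. For Hermitian matrices, auxiliary shifts and exact arithmetic on the projected problem remove the dependence on the condition number, leaving $O(L\log L)$ rounds. Theorem 5.3 rules out such a bound for general matrices in our model.

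Several questions remain. We have not optimized the polynomial factors, and we report no numerical experiments. The algorithm of section 3 is the natural candidate for an implementation. We do not know whether the exact computations in Theorem 4.1 can be replaced by working precision, or whether its number of rounds can be reduced on $O(mL)$ processes. Normal matrices with spectra spread in the plane are covered by neither Theorem 4.1 nor the construction in Theorem 5.3. Finally, our lower bounds use adversarial errors and deterministic algorithms, and it would be interesting to know what changes when either is random.

## References

[1] M. Berljafa and S. Güttel, *Generalized rational Krylov decompositions with an application to rational approximation*, SIAM J. Matrix Anal. Appl., 36 (2015), pp. 894–916.

[2] M. Berljafa and S. Güttel, *Parallelization of the rational Arnoldi algorithm*, SIAM J. Sci. Comput., 39 (2017), pp. S197–S221.

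[3] E. Carson and Y. Ma, *On the backward stability of s-step GMRES*, arXiv:2409.03079, 2024.

[4] M. Gu and S. C. Eisenstat, *Efficient algorithms for computing a strong rank-revealing QR factorization*, SIAM J. Sci. Comput., 17 (1996), pp. 848–869.

[5] S. Güttel, *Rational Krylov Methods for Operator Functions*, PhD thesis, TU Bergakademie Freiberg, 2010.

[6] N. J. Higham, *Accuracy and Stability of Numerical Algorithms*, 2nd ed., SIAM, Philadelphia, 2002.

[7] R. B. Lehoucq and K. Meerbergen, *Using generalized Cayley transformations within an inexact rational Krylov sequence method*, SIAM J. Matrix Anal. Appl., 20 (1998), pp. 131–148.

[8] K. Lund and M. Schweitzer, *On the stability of basis construction in extended Krylov subspace methods*, arXiv:2610.21603, 2026.

[9] T. Mach, M. S. Pranić, and R. Vandebril, *Computing approximate (block) rational Krylov subspaces without explicit inversion with extensions to symmetric matrices*, Electron. Trans. Numer. Anal., 43 (2014), pp. 100–124.

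[10] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[11] A. Ruhe, *Rational Krylov: A practical algorithm for large sparse nonsymmetric matrix pencils*, SIAM J. Sci. Comput., 19 (1998), pp. 1535–1551.

[12] E. B. Saff and V. Totik, *Logarithmic Potentials with External Fields*, Springer, Berlin, 1997.

[13] T. Sakurai and H. Sugiura, *A projection method for generalized eigenvalue problems using numerical integration*, J. Comput. Appl. Math., 159 (2003), pp. 119–128.

[14] C. Schröder and L. Taslaman, *Backward error analysis of the shift-and-invert Arnoldi algorithm*, Numer. Math., 133 (2016), pp. 819–843.

[15] D. Skoogh, *A parallel rational Krylov algorithm for eigenvalue computations*, in Applied Parallel Computing, Lecture Notes in Comput. Sci. 1541, Springer, 1998, pp. 521–526.

[16] G. W. Stewart, *Backward error bounds for approximate Krylov subspaces*, Linear Algebra Appl., 340 (2002), pp. 81–86.
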